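\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Coupling Thresholds for Prescribed-Time Synchronization of Multiweighted and Directed Complex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note considers global prescribed-time (PT) synchronization of multiweighted and directed complex networks (MWDCNs) under the coupling gain $\eta/\C(t)$. The outer coupling matrices need only have zero row sums, the inner ones are arbitrary, and the node dynamics obey a one-sided linear growth bound. We use the transverse spectral margin $\alpha$ of the network, an amplification rate $\beta$ of the network, and an index $\rho$ that compares the regulator $\C$ with the growth of the Lipschitz constant of the nodes. If $\alpha>0$ and $\eta\beta<\rho$, all node dynamics of the given growth class synchronize. If $\alpha\le0$, none does. If $\eta\beta>\rho$, some do not, provided the nodes have dimension at least three and $\C$ has a bounded continuous derivative. Thus the coupling strength needs no lower bound, but it may need an upper bound. For each continuous node dynamics obeying the one-sided bound, we also design one regulator that works for all networks with $\alpha>0$ and all $\eta>0$. Some matching of regulator and nodes is unavoidable: a seven-node network with cubic nodes meets all hypotheses of the 2022 preprint of Xu and Liu, yet has a diverging solution for every $\eta\ge1$. Pinning control is covered as well, and worked examples are given.
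\end{abstract}

\section{Introduction}
Synchronization \cite{LC} and pinning control \cite{CLL} are basic problems for complex dynamical networks, and many tasks require them to be completed by a deadline. The settling time of a finite-time design depends on the initial state \cite{BB}, and that of a fixed-time design depends on the system parameters \cite{Pol}. Prescribed-time (PT) designs remove both dependences by means of a gain that diverges at a chosen instant $T$ \cite{Song}.

Such gains have been used for consensus \cite{Wang}, for stochastic networks \cite{WuG}, and for outer synchronization \cite{Zhen}. Converse results are fewer. Shakouri \cite{Sha} characterized PT attractivity of linear time-varying systems. Abdel Aal \emph{et al.} \cite{Aal} showed that a gain envelope permits PT convergence for some closed loop exactly when its integral diverges.

For multiweighted and directed complex networks (MWDCNs), the difficulty is that different layers have different normalized left eigenvectors (NLEVecs). Wu \cite{Wu} gave asymptotic criteria based on a common quadratic Lyapunov function, and Liu \cite{Liu} treated layers whose NLEVecs are close. The work closest to ours is by Xu and Liu \cite{XL}; all our statements about it refer to the preprint of June 2022. Its Theorem 1 asserts PT synchronization under the gain $\eta/(T-t)^\ell$, $\ell\ge1$, when the nodes are one-sided Lipschitz (QUAD), the network in each coordinate is cooperative and strongly connected, a matrix built from the NLEVecs is transversally negative definite, and $\eta$ is large.

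These network criteria are only sufficient. They do not tell which networks, gains and coupling strengths actually give PT synchronization. Our contributions are as follows.

1. We prove that $\alpha>0$ and $\eta\beta<\rho$ imply PT synchronization for a whole growth class of nodes. The first condition is necessary for each locally Lipschitz node dynamics. The second is necessary for the class, apart from the case of equality, when the node dimension is at least three and the regulator has a bounded continuous derivative (Theorem \ref{main}). No sign, symmetry or irreducibility is assumed, and non-QUAD nodes such as the Lorenz system are allowed.

2. For every continuous node dynamics with one-sided linear growth, and hence for every QUAD one, we construct a regulator that synchronizes all networks with $\alpha>0$ at all coupling strengths (Theorem \ref{design}). These include all networks admitted in \cite{XL}.

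3. We show that Theorems 1--4 of \cite{XL} are false for general QUAD nodes. For each growth class of QUAD nodes, we find exactly which regulators work for all networks with $\alpha>0$ and all $\eta$ (Theorem \ref{quad}). Theorem \ref{diag} explains the role of the NLEVecs when the inner matrices are diagonal.

Section \ref{pre} contains the definitions and four lemmas. Section \ref{res} treats synchronization and pinning control. Section \ref{ex} gives examples, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}
We write $|\cdot|$ for the Euclidean norm and its operator norm, and $K$ for positive constants that may change from line to line. The network is
\begin{align}\label{net}
\dot x_i=f(x_i)+\frac{\eta}{\C(t)}\sum_{w=1}^W\sum_{j=1}^N M^w_{ij}\Gamma^w x_j,\qquad i=1,\dots,N,
\end{align}
where $N\ge2$, $x_i\in R^n$ and $\eta>0$. The outer coupling matrices (OCMs) $M^w$ have zero row sums, and the inner coupling matrices (ICMs) $\Gamma^w$ are arbitrary real matrices.

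Let $A=\sum_wM^w\otimes\Gamma^w$, with $n\times n$ blocks $A_{ij}$, and let $F(x)=(f(x_1),\dots,f(x_N))$. The synchronization error is $E(x)=\max_{i,j}|x_i-x_j|$. The matrix $A$ vanishes on $\Sy=\{x:E(x)=0\}$. On the differences $x_i-x_1$ it acts by $A_\perp=(A_{ij}-A_{1j})_{i,j\ge2}$. The \emph{spectral margin} is
\begin{align*}
\alpha=-\max\{\mathrm{Re}\,\lambda:\lambda\text{ is an eigenvalue of }A_\perp\}.
\end{align*}

\begin{definition}(cf.\ \cite{XL})
A \emph{regulator} is a continuous nonincreasing function $\C:[0,T)\to(0,\infty)$ such that $\tau(t)=\int_0^t dr/\C(r)\to\infty$ as $t\to T$.
\end{definition}

In the time $s=\eta\tau(t)$, network (\ref{net}) reads
\begin{align}\label{fast}
x'=Ax+\varepsilon(s)F(x),\qquad \varepsilon=\C/\eta\to0,\qquad \int_0^\infty\varepsilon\,ds=T.
\end{align}

\begin{definition}\label{pts}
Network (\ref{net}) achieves \emph{PT synchronization} if every solution, from every initial state, exists on $[0,T)$ and converges to a point of $\Sy$ as $t\to T$.
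\end{definition}

In \cite{XL}, only $E(x(t))\to0$ is required. Our counterexamples violate this weaker property too.

\begin{assumption}\label{as}
The map $f$ is continuous, and $y^Tf(y)\le H|y|(1+|y|)$ for some $H>0$ and all $y\in R^n$.
\end{assumption}

A continuous $f$ is \emph{QUAD} if $(y-z)^T(f(y)-f(z))\le H_f|y-z|^2$ for some $H_f$ and all $y,z$. Taking $z=0$ shows that QUAD maps satisfy Assumption \ref{as}.

\begin{definition}
Let $\omega:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. The \emph{growth class} $\F_\omega$ consists of all $f$ that satisfy Assumption \ref{as} and, for some $L_f>0$,
\begin{align*}
|f(y)-f(z)|\le L_f\,\omega(r)|y-z|\quad\text{whenever }|y|,|z|\le r.
\end{align*}
The \emph{tolerance index} of $\C$ for this class is
\begin{align*}
\rho=\sup\Big\{k\ge0:\liminf_{t\to T}\C(t)\,\omega(e^{k\tau(t)})=0\Big\}\in[0,\infty].
\end{align*}
\end{definition}

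The lower limit is zero for every $k<\rho$. For every $k>\rho$ it is positive, so
\begin{align}\label{above}
1/\C(t)\le K\omega(e^{k\tau(t)}),\qquad 0\le t<T.
\end{align}
For the three regulators in the table below, $\tau$ equals $\ln\frac{T}{T-t}$, $\frac{(T-t)^{1-\ell}-T^{1-\ell}}{\ell-1}$ and $\ln\ln\frac{eT}{T-t}$. Substitution gives the following values of $\rho$, where $p,q>0$.
\begin{center}
\begin{tabular}{c|ccc}
$\omega(r)$ & $\C=T-t$ & $\C=(T-t)^\ell,\ \ell>1$ & $\C=(T-t)\ln\frac{eT}{T-t}$\\\hline
$1$ & $\infty$ & $\infty$ & $\infty$\\
$\ln^q(e+r)$ & $\infty$ & $\infty$ if $q<\frac{\ell}{\ell-1}$, otherwise $0$ & $\infty$\\
$1+r^p$ & $1/p$ & $0$ & $\infty$
\end{tabular}
\end{center}
The logarithmic gain appears in \cite{Aal} as an example of a slowly diverging envelope.

\begin{definition}
A \emph{node norm} is a norm on $R^{Nn}$ with $\|x\|\le\|z\|$ whenever $|x_i|\le|z_i|$ for all $i$. Equivalently, $\|x\|=\nu(|x_1|,\dots,|x_N|)$ for a monotone norm $\nu$. A \emph{distance norm} has the form $\nu\big((|x_i|)_i,(|x_i-x_j|)_{i<j}\big)$ for a monotone norm $\nu$. A norm \emph{has rate $b$} if $\|e^{sA}x\|\le e^{bs}\|x\|$ for all $x$ and $s\ge0$. The \emph{amplification rate} $\beta=\beta(A)$ is the infimum of the rates of all node norms.
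\end{definition}

Since $A\Sy=0$ and the Euclidean norm is a node norm, $0\le\beta\le\lambda_{\max}((A+A^T)/2)$.

The definition applies to any square matrix of $n\times n$ blocks. If $A$ is block lower triangular for a partition $J_1,\dots,J_m$ of the nodes, with diagonal blocks $A_{J_l}$, then
\begin{align}\label{tri}
\beta(A)\le\max_l\beta(A_{J_l}).
\end{align}
Indeed, let each $A_{J_l}$ have a node norm $\|\cdot\|_l$ of rate $b$. Along $x'=Ax$, the Dini derivative obeys $D^+\|x_{J_l}\|_l\le b\|x_{J_l}\|_l+K\sum_{j<l}\|x_{J_j}\|_j$. Hence $\sum_l\delta^l\|x_{J_l}\|_l$ has rate $b+O(\delta)$ as $\delta\downarrow0$.

The first lemma limits how fast a solution can grow.

\begin{lemma}\label{growth}
Let Assumption \ref{as} hold. Suppose that some node norm has rate $b$, or that $f$ is QUAD and some distance norm has rate $b$. Then every solution exists on $[0,T)$ and
\begin{align*}
|x(t)|\le K(1+|x(0)|)e^{b\eta\tau(t)}.
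\end{align*}
\end{lemma}
\begin{IEEEproof}
Assumption \ref{as} and continuity give $|f(0)|\le H$. Thus, for every $y$ and $h\downarrow0$,
\begin{align*}
|y+hf(y)|\le|y|+hH(1+|y|)+o(h).
\end{align*}
If $f$ is QUAD, we take $H\ge H_f$ and also have $|y-z+h(f(y)-f(z))|\le(1+hH)|y-z|+o(h)$. Now $x(t+h)=e^{h\eta A/\C(t)}\big(x(t)+hF(x(t))\big)+o(h)$. In both cases the monotonicity of $\nu$ yields
\begin{align*}
D^+\|x\|\le(b\eta/\C+H)\|x\|+H\nu(\one).
\end{align*}
As $b\ge0$, we get $\|x(t)\|\le(\|x(0)\|+\nu(\one))e^{HT+b\eta\tau(t)}$, which also excludes escape before $T$.
\end{IEEEproof}

Suppose now that $\alpha>0$. Then $\Sy$ has an $A$-invariant complement on which $A$ is similar to $A_\perp$. Let $P$ be the projection onto $\Sy$ along it, and let $Q=I-P$. This splitting is standard for strongly coupled networks \cite{LC,LS}. We have $e^{sA}\to P$, and for each $a\in(0,\alpha)$ there is $K_0\ge1$ with
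\begin{align*}
|P|\le K_0,\qquad |e^{sA}|\le K_0,\qquad |e^{sA}Q|\le K_0e^{-as}\qquad(s\ge0).
\end{align*}
Variation of constants gives
\begin{align}\label{voc}
x(t)=e^{\eta(\tau(t)-\tau(t_1))A}x(t_1)+\int_{t_1}^te^{\eta(\tau(t)-\tau(r))A}F(x(r))\,dr.
\end{align}
Note that $QF(Px)=0$. If $|F(x)-F(Px)|\le\Lambda|Qx|$ on $[t_1,t]$, we may therefore apply $Q$ to (\ref{voc}) and use Gronwall's inequality to obtain
\begin{align}\label{dec}
|Qx(t)|\le K_0|x(t_1)|\exp\big(-a\eta(\tau(t)-\tau(t_1))+K_0\Lambda(t-t_1)\big).
\end{align}

\begin{lemma}\label{bounded}
Let $\alpha>0$ and let $f$ be continuous. Every bounded solution on $[0,T)$ converges to a point of $\Sy$. If $f$ is locally Lipschitz, then $E(x(t))=O(e^{-a\eta\tau(t)})$ for every $a<\alpha$.
\end{lemma}
\begin{IEEEproof}
By (\ref{voc}) and dominated convergence, $x(t)\to Px(0)+\int_0^TPF(x(r))dr\in\Sy$. The rate follows from (\ref{dec}) with $t_1=0$.
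\end{IEEEproof}

The next lemma shows that a solution is trapped as soon as the gain dominates the local Lipschitz constant at a single instant.

\begin{lemma}\label{trap}
Let $\alpha>0$ and $f\in\F_\omega$. There are $K_1,c_1>0$, depending only on $A$, $f$, $\omega$ and $T$, with the following property. If $R\ge1$, $|x(t_1)|\le R$ and $\C(t_1)\omega(K_1R)\le c_1\eta$, then $|x(t)|\le K_1R$ on $[t_1,T)$.
\end{lemma}
\begin{IEEEproof}
Take $a=\alpha/2$ and set
\begin{align*}
K_1=1+e^{HT}(3K_0+\sqrt N),\qquad c_1=\frac{a}{2K_0L_f},\qquad \Lambda=L_f\omega(K_1R).
\end{align*}
Since $\C$ is nonincreasing, $K_0\Lambda\le a\eta/(2\C(t))$ for $t\ge t_1$. At $t_1$ we have $|Px|+|Qx|\le2K_0R<K_1R$. As long as $|Px|+|Qx|\le K_1R$, (\ref{dec}) gives
\begin{align*}
|Qx(t)|\le K_0Re^{-a\eta(\tau(t)-\tau(t_1))/2},\qquad\text{and hence}\qquad\int_{t_1}^tK_0\Lambda|Qx|\,dr\le K_0R.
\end{align*}
Moreover, $P\dot x=F(Px)+P(F(x)-F(Px))$, so Assumption \ref{as} implies
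\begin{align*}
D^+|Px|\le H(\sqrt N+|Px|)+K_0\Lambda|Qx|.
\end{align*}
Thus $|Px|\le e^{HT}(2K_0R+\sqrt N)$ and $|Px|+|Qx|\le(K_1-1)R$. The level $K_1R$ is therefore never reached.
\end{IEEEproof}

The last lemma is a converse of Lemma \ref{growth}. Every positive rate below $\beta$ is produced by one vector field that is common to all nodes and never points outward.

\begin{lemma}\label{spiral}
Let $n\ge3$ and $0<b<\beta$. There exist a node set $V$, a smooth curve $x:R\to R^{Nn}$, and smooth maps $g:R^n\setminus\{0\}\to R^n$ and $\theta:R^n\setminus\{0\}\to R$ such that:

(a) $x_i=(Ax)_i=0$ for $i\notin V$, while for $i\in V$,
\begin{align*}
x_i(s)\ne0,\qquad\theta(x_i(s))=s,\qquad x_i'=(Ax)_i+g(x_i);
\end{align*}

(b) $y^Tg(y)\le0$, and $\theta(y)-b^{-1}\ln|y|$, $|Dg|$ and $|g||D\theta|$ are bounded;

(c) $\limsup_{s\to\infty}E(x(s))=\infty$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: an expanding product.} Fix $b_1\in(b,\beta)$, and draw an arc $j\to i$ when $A_{ij}\ne0$. By (\ref{tri}), some strongly connected component $J$ has $\beta(A_J)>b_1$. Let $V\supseteq J$ be the set of nodes reachable from $J$, and let $Y$ be the space of states vanishing outside $V$. Then $Y$ is $A$-invariant, and $(e^{sA}y)_J=e^{sA_J}y_J$ for $y\in Y$.

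Call $e^{s(A-b_1I)}$, $s\ge0$, a \emph{flow}. Call $\mathrm{diag}(D_1,\dots,D_N)$ a \emph{jump} if the $D_i$ are $n\times n$ matrices with $|D_i|\le1$. A \emph{word} is a finite product of flows and jumps. Following the construction of extremal norms in \cite{RS}, consider $\sup_\Phi|(\Phi y)_J|$ over all words $\Phi$, for $y$ supported on $J$. If this were always finite, it would be a norm in $y_J$ that no flow or jump increases. It would then be a node norm of rate $b_1$ for $A_J$, which is impossible. Hence there are $y\in Y$ and $j\in J$ with $\sup_\Phi|(\Phi y)_j|=\infty$.

Fix a state $z$ with support $\{j\}$. After one more jump, words carry $y$ to arbitrarily large multiples of $z$. Further, some word carries $z$ to a state with support $V$. To see this, suppose the current state $\tilde z$ has support $V'$ with $j\in V'\subsetneq V$. There is an arc from some $l\in V'$ to some $i\in V\setminus V'$. Rotate $\tilde z_l$ out of $\ker A_{il}$ and multiply the other components by a small positive number. After this jump $(A\tilde z)_i\ne0$, so a short flow adds $i$ to the support and removes no node. Repeating proves the claim. We obtain a word $\Phi$ with
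\begin{align}\label{exp}
|(\Phi y)_i|>|y_i|\qquad(i\in V).
\end{align}

\emph{Step 2: a smooth loop.} Inequality (\ref{exp}) survives small perturbations. We may therefore assume that all blocks $D_i$ in $\Phi$ are invertible with $|D_i|<1$. Every intermediate state is then an invertible linear image of $y$. The initial states in $Y$ for which a component $i\in V$ vanishes at some stage lie in finitely many smooth images of $R\times\{z\in Y:z_i=0\}$. These sets are null, because $\dim Y-n+1<\dim Y$. We perturb $y$ to avoid them. By (\ref{exp}), a final jump that strictly shortens each component in $V$ returns $\Phi y$ to $y$.

Along the flows of this closed chain, since $b<b_1$,
\begin{align}\label{in}
y_i^T\big(y_i'+by_i-(Ay)_i\big)<0\qquad(i\in V).
\end{align}
Replace each jump by a smooth path on which the lengths $|y_i|$, $i\in V$, decrease linearly and the directions move on the unit sphere. If this path is traversed fast enough, (\ref{in}) holds on it too. The result is a continuous, piecewise smooth curve $y(s)\in Y$, of some period $L>0$, that satisfies (\ref{in}) with a uniform margin. The inequality is affine in $y'$, and $y'$ is bounded, so a sufficiently fine mollification preserves it. Hence we may take $y$ smooth.

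Put $x(s)=e^{bs}y(s)$, $\lambda=e^{bL}>1$ and $u=x'-Ax$. Then
\begin{align}\label{self}
x(s)\in Y,\qquad x(s+L)=\lambda x(s),\qquad x_i^Tu_i<0\quad(i\in V).
\end{align}

\emph{Step 3: one field for all nodes.} Identifying $y$ with $\lambda y$ turns $R^n\setminus\{0\}$ into a compact $n$-manifold $\Sigma$. The curves $x_i$, $i\in V$, define a smooth map from a finite disjoint union of circles to $\Sigma$. By Whitney's theorem \cite[Ch.~2]{Hir}, a smooth map from a compact one-dimensional manifold to a manifold of dimension at least three can be $C^1$-approximated by smooth embeddings. We lift a close approximation and recompute $u$. Then (\ref{self}) still holds, and the circles are embedded and disjoint.

The functions $s-b^{-1}\ln|x_i(s)|$ and $u_i(s)/|x_i(s)|$ are $L$-periodic, so they are smooth functions on these circles. Extend them to smooth functions $\theta_0$ and $g_0$ on $\Sigma$. Multiply $g_0$ by a nonnegative cutoff that equals one on the circles and is supported in the open set where $y^Tg_0(y)<0$. Define
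\begin{align*}
\theta(y)=b^{-1}\ln|y|+\theta_0(y),\qquad g(y)=|y|g_0(y).
\end{align*}
Then (a) holds and $y^Tg(y)\le0$. The three functions in (b) are continuous and invariant under $y\mapsto\lambda y$, so they are bounded.

If $x(s)\in\Sy$ for all $s$, then $Ax=0$ and $|x_i|$ decreases for $i\in V$, contradicting $\lambda>1$. So $E(x(s_0))>0$ for some $s_0$, and $E(x(s_0+mL))=\lambda^mE(x(s_0))$ proves (c).
\end{IEEEproof}

\section{PT synchronization and control for MWDCNs}\label{res}
The lemmas are applied first to network (\ref{net}) and then to its pinned version.

\subsection{PT synchronization without control}

\begin{theorem}\label{main}
Consider the MWDCN (\ref{net}) with a regulator $\C$, a growth class $\F_\omega$ and $\eta>0$.

(i) If $\alpha>0$ and $\eta\beta<\rho$, PT synchronization is achieved for every $f\in\F_\omega$. Each solution satisfies $E(x(t))=O(e^{-a\eta\tau(t)})$ for all $a<\alpha$.

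(ii) If $\alpha\le0$, PT synchronization is achieved for no locally Lipschitz $f$.

(iii) If $\eta\beta>\rho$, $n\ge3$, and $\C$ has a bounded continuous derivative, then there are $f\in\F_\omega$ and a solution with $\limsup_{t\to T}E(x(t))=\infty$.
\end{theorem}
\begin{IEEEproof}
(i) Choose a node norm of rate $b$ and a number $k$ with $\eta b<k<\rho$. Lemma \ref{growth} gives $|x(t)|\le R(t):=Ke^{b\eta\tau(t)}$, where $K\ge1$ depends on $x(0)$. For $t$ near $T$ we have $K_1R(t)\le e^{k\tau(t)}$. Since $k<\rho$, some $t_1$ satisfies $\C(t_1)\omega(K_1R(t_1))\le c_1\eta$. The solution is bounded by Lemma \ref{trap}, and Lemma \ref{bounded} applies.

(ii) Suppose that PT synchronization holds. We use (\ref{fast}) and show that a certain volume must tend to zero but cannot.

The sets $\{x(0):\sup_s|x(s)|\le R\}$, $R=1,2,\dots$, are closed and cover $R^{Nn}$. By Baire's theorem, one of them contains a nonempty open set $U$. Write $R^{Nn}=X_-\oplus X_+$ for the spectral subspaces of $A$ belonging to $\mathrm{Re}\,\lambda<0$ and $\mathrm{Re}\,\lambda\ge0$. Since $\alpha\le0$, $\Sy$ is a proper subspace of $X_+$. In this part we use an inner product for which $X_-\perp X_+$ and, for some $a>0$,
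\begin{align*}
\langle d,Ad\rangle\le-2a|d|^2\ \text{ on }X_-,\qquad\langle d,Ad\rangle\ge-a|d|^2\ \text{ on }X_+.
\end{align*}
The difference $d=d_-+d_+$ of two distinct solutions starting in $U$ never vanishes, and $|d'-Ad|\le K\varepsilon|d|$. Where $|d_-|=|d_+|$, we get $(|d_-|-|d_+|)'\le(4K\varepsilon-a)|d_+|$. So there is $s_1$, the same for all such pairs, after which the cone $|d_-|\le|d_+|$ is forward invariant.

The states reached from $U$ at time $s_1$ form an open set. It contains $\xi+B$ for some point $\xi$ and some ball $B\subset X_+$. For $z\in B$, let $Z_s(z)$ be the $X_+$-component at time $s$ of the solution with $x(s_1)=\xi+z$. Differences of these solutions stay in the cone. Hence, for $s\ge s_1$, the function $\zeta(h)=e^{-hA}d_+(s+h)$ satisfies $|\zeta'|\le K\varepsilon(s+h)|\zeta|$ on $[0,1]$, with $K$ independent of $s$. It follows that
\begin{align*}
|d_+(s)|\le\exp\Big(K\int_s^{s+1}\varepsilon\Big)\,|e^{-A}d_+(s+1)|.
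\end{align*}
For compact $G\subset B$, the set $Z_s(G)$ is thus the image of $e^{-A}Z_{s+1}(G)$ under a map with this Lipschitz constant. Since $\det(e^{-A}|_{X_+})\le1$ and $\int_0^\infty\varepsilon=T$, iteration gives
\begin{align}\label{vol}
\mathrm{vol}\,Z_{s_1+j}(G)\ge e^{-KT\dim X_+}\,\mathrm{vol}\,G,\qquad j=1,2,\dots,
\end{align}
where vol is the volume in $X_+$. By Egorov's theorem, we can choose $G$ of positive volume on which $\mathrm{dist}(Z_{s_1+j},\Sy)\to0$ uniformly. The sets $Z_{s_1+j}(G)$ are uniformly bounded and approach a proper subspace of $X_+$. Their volumes tend to zero, contradicting (\ref{vol}).

(iii) Choose $k$ and $b$ with $\rho<k<\eta b<\eta\beta$, and take $x,g,\theta$ from Lemma \ref{spiral}. Let $\mu(s)=1/\varepsilon(s)$ for $s\ge0$. Then $\mu'=-\dot\C/\C$, so (\ref{above}) gives
\begin{align*}
\mu(s)+|\mu'(s)|\le K\omega(e^{ks/\eta}).
\end{align*}
Extend $\mu$ to a nonnegative $C^1$ function on $R$ that vanishes for $s\le-1$. The bound persists with a larger $K$. Define
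\begin{align*}
f(y)=\mu(\theta(y))\,g(y),\qquad f(0)=0.
\end{align*}
By Lemma \ref{spiral}(b), $f$ vanishes near the origin, is $C^1$, and satisfies $y^Tf(y)\le0$ and $|Df(y)|\le K\omega(K|y|^{k/(\eta b)})$. Since $k<\eta b$, we have $f\in\F_\omega$. By (a), $\varepsilon(s)f(x_i(s))=g(x_i(s))$ for $i\in V$ and $s\ge0$, and the other nodes rest at zero. So $x$ solves (\ref{fast}), and (c) finishes the proof.
\end{IEEEproof}

The next theorem needs no Lipschitz condition and no bound on the size of $f$.

\begin{theorem}\label{design}
Let $f$ satisfy Assumption \ref{as}, and let $T>0$.

(i) There is a regulator, depending only on $f$ and $T$, under which every MWDCN (\ref{net}) with $\alpha>0$ achieves PT synchronization for every $\eta>0$.

(ii) Let $\alpha>0$. Suppose that some node norm has rate $0$, or that $f$ is QUAD and some distance norm has rate $0$. Then PT synchronization is achieved for every regulator and every $\eta>0$.
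\end{theorem}
\begin{IEEEproof}
(i) Put
\begin{align*}
\phi(r)=1+\max_{|y|\le r}|f(y)|,\qquad c(\sigma)=\frac{c_0e^{-\sigma}}{\phi(e^{\sigma^2})},
\end{align*}
with $c_0$ chosen so that $\int_0^\infty c=T$. Define $\tau(t)$ by $t=\int_0^{\tau(t)}c$, and let $\C(t)=c(\tau(t))$. Then $\dot\tau=1/\C$, the function $\C$ is a regulator, and $(T-t)\phi(e^{\tau(t)^2})\le c_0$.

By Lemma \ref{growth} with the Euclidean norm, any solution grows at most exponentially in $\tau$. Hence there is $t_1$ with
\begin{align*}
K_0|x(t_1)|+K_0\sqrt N c_0<r:=e^{\tau(t_1)^2}.
\end{align*}
As long as $|x|\le r$ after $t_1$, (\ref{voc}) gives $|x(t)|\le K_0|x(t_1)|+K_0\sqrt N\phi(r)(T-t_1)<r$. So the solution is bounded, and Lemma \ref{bounded} applies.

(ii) Combine Lemma \ref{growth}, for $b=0$, with Lemma \ref{bounded}.
\end{IEEEproof}

We now compare with \cite{XL}. Put $M^{[dd]}=\sum_w\Gamma^w_{dd}M^w$. The following is assumed there.

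\begin{assumption}\label{sc}
Each $M^{[dd]}$, $d=1,\dots,n$, is irreducible and has nonnegative off-diagonal entries.
\end{assumption}

Then $M^{[dd]}$ has a positive left null vector $\psi^{[d]}$ with entries summing to one, its NLEVec. The matrix condition of \cite[Theorem 1]{XL} says that
\begin{align*}
\mathcal W(x)=\frac12\sum_{d,i}\psi_i^{[d]}\Big(x_i^d-\sum_j\psi_j^{[d]}x_j^d\Big)^2
\end{align*}
has negative derivative along $x'=Ax$ outside $\Sy$. It therefore implies $\alpha>0$. For diagonal ICMs it holds automatically. Indeed, with $\Psi^{[d]}=\mathrm{diag}(\psi^{[d]})$, the matrix $\Psi^{[d]}M^{[dd]}+(M^{[dd]})^T\Psi^{[d]}$ is the negative of the Laplacian of a connected undirected graph \cite{LC}.

\begin{remark}\label{gap}
The estimate of $\dot{\mathcal W}$ in \cite{XL} applies the QUAD inequality to a sum whose coordinates carry different weights $\psi_i^{[d]}$. This step is valid if the NLEVecs coincide, and it can be repaired, with another constant, if $f$ is globally Lipschitz. Our results contain both cases, for every regulator and every $\eta>0$. The Lipschitz case is Theorem \ref{main}(i) with $\omega=1$. For a common NLEVec $\psi$, we have $\mathcal W=\frac12\sum_{i<j}\psi_i\psi_j|x_i-x_j|^2$. Along $x'=Ax$, the matrix condition gives $D^+\sqrt{\mathcal W}\le-c\sqrt{\mathcal W}$ with $c>0$, while $|Ax|\le K\sqrt{\mathcal W}$. So $|x|+(K/c)\sqrt{\mathcal W}$ is a distance norm of rate $0$, and Theorem \ref{design}(ii) applies.
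\end{remark}

In general the step cannot be repaired. Let $\mathcal N_7$ be the network with $n=W=3$ whose nodes are a hub and the six pairs $(j,\pm)$, $j=1,2,3$. The ICM $\Gamma^d$ is the orthogonal projection on the $d$-th coordinate axis. In layer $d$:
\begin{itemize}
\item node $(d,\pm)$ receives from the hub with weight $3$;
\item node $(j,\pm)$, $j\ne d$, receives from $(d,\mp)$ with weight $9$;
\item the hub receives from the four nodes $(j,\pm)$, $j\ne d$, with weight $1$.
\end{itemize}
Each layer is strongly connected and the ICMs are diagonal. Thus $\mathcal N_7$ meets all network hypotheses of \cite{XL}.

\begin{theorem}\label{quad}
(i) Take $\mathcal N_7$ with the QUAD map $f(y)=-(\one^Ty)^3\one$ and $\C(t)=(T-t)^\ell$. For all $T>0$, $\ell\ge1$ and $\eta\ge1$, some solution has $E(x(t))\to\infty$.

(ii) For any regulator, any class $\F_\omega$ and any $\eta>2\rho$, there is a QUAD map $f\in\F_\omega$ for which $\mathcal N_7$ has a solution with $E(x(t))\to\infty$.

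Consequently, a regulator gives PT synchronization for all networks with $\alpha>0$, all $\eta>0$ and all QUAD $f\in\F_\omega$ if and only if $\rho=\infty$.
\end{theorem}
\begin{IEEEproof}
Let $f(y)=-\varphi(\one^Ty)\one$, where $\varphi$ is odd, nondecreasing and $C^1$. Then $(y-z)^T(f(y)-f(z))\le0$, so $f$ is QUAD. We first show that a solution diverges if, for some $v_0>0$ and all $t\in[0,T)$,
\begin{align}\label{phi}
\varphi(v)\ge23\eta v/\C(t)\quad\text{whenever }v\ge v_0e^{\eta\tau(t)/2}.
\end{align}
Put the hub at zero. Let $x_{(j,\pm)}$ have $j$-th coordinate $\pm\xi$ and both other coordinates $\pm\zeta$. These states form an invariant plane of (\ref{fast}), on which
\begin{align*}
\xi'=-3\xi-\varepsilon\varphi(\xi+2\zeta),\qquad\zeta'=-9(\xi+\zeta)-\varepsilon\varphi(\xi+2\zeta).
\end{align*}
With $u=\xi-\zeta$ and $v=-(\xi+2\zeta)$, this becomes
\begin{align*}
u'=u-5v,\qquad v'=8u-13v-3\varepsilon\varphi(v).
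\end{align*}
Start from $u=10v_0$, $v=0$. While $u>10v$ we have $u'>u/2$, so $u\ge10v_0e^{s/2}$. Suppose that $u=10v$ occurs for a first time. Then $v\ge v_0e^{s/2}$, and (\ref{phi}) gives $v'\le67v-69v<0$, whereas $u'=5v>0$. Thus $(u-10v)'>0$, which is impossible at a first zero. Hence $u\to\infty$. Since $u=x^1_{(1,+)}-x^1_{(2,+)}$, also $E\to\infty$.

(i) Here $\inf_t\C(t)e^{\eta\tau(t)}>0$, so $\varphi(v)=v^3$ satisfies (\ref{phi}) for large $v_0$.

(ii) Take $K$ from (\ref{above}) with $k=\eta/2$, and let $\varphi(v)=46\eta K\int_0^v\omega(|r|/2)dr$. Since $|\one^Ty|\le2|y|$, we have $f\in\F_\omega$. Also $\varphi(v)\ge23\eta Kv\,\omega(v/4)$ for $v>0$, so (\ref{phi}) holds with $v_0=4$.

The last assertion follows from (ii) and Theorem \ref{main}(i).
\end{IEEEproof}

\begin{remark}
Part (i) contradicts \cite[Theorems 1 and 2]{XL}. The damping restrains $\one^Tx_i$, and the coupling compressed to the planes $\one^Tx_i=0$ is unstable. Related known effects are the failure of consensus under directed matrix weights \cite{Tuna} and diffusion-induced blow-up \cite{FN}.
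\end{remark}

For diagonal ICMs, $\ell>1$ and polynomial growth classes, the criterion becomes explicit and has no undecided case.

\begin{theorem}\label{diag}
Let the ICMs be diagonal and let Assumption \ref{sc} hold. Then $\beta=0$ if and only if $\psi^{[1]}=\dots=\psi^{[n]}$. Suppose also that $n\ge3$, $\C(t)=(T-t)^\ell$ with $\ell>1$, and $\omega(r)=1+r^p$ with $p>0$. Then, for any $\eta>0$, PT synchronization is achieved for all $f\in\F_\omega$ if and only if the NLEVecs coincide.
\end{theorem}
\begin{IEEEproof}
We saw that $\alpha>0$. If all NLEVecs equal $\psi$, the Laplacian property above shows that the node norm $(\sum_i\psi_i|x_i|^2)^{1/2}$ has rate $0$. So $\beta=0$ and Theorem \ref{design}(ii) applies.

Otherwise, relabel so that $\psi_1^{[1]}\ne\psi_1^{[2]}$. Let $y_1=(\cos\vartheta,\sin\vartheta,0,\dots,0)^T$ and $y_j=(1,1,0,\dots,0)^T/\sqrt2$ for $j\ge2$. Every node of $e^{sA}y$ tends to the vector $\bar y$ with $\bar y^d=\sum_j\psi_j^{[d]}y_j^d$. At $\vartheta=\pi/4$,
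\begin{align*}
|\bar y|=1,\qquad \frac{d|\bar y|^2}{d\vartheta}=\psi_1^{[2]}-\psi_1^{[1]}\ne0.
\end{align*}
Hence there are $\vartheta$ and $s,\delta>0$ with $|(e^{sA}y)_j|\ge(1+\delta)|y_j|$ for all $j$. Every node norm then satisfies $\|e^{sA}y\|\ge(1+\delta)\|y\|$, so $\beta\ge s^{-1}\ln(1+\delta)>0$. Under the additional hypotheses $\rho=0$, and Theorem \ref{main}(iii) applies.
\end{IEEEproof}

\subsection{PT synchronization with pinning control}
Let the target obey $\dot x_0=f(x_0)$, and consider
\begin{align}\label{pin}
\dot x_i=f(x_i)+\frac{\eta}{\C(t)}\Big(\sum_{w=1}^W\sum_{j=1}^NM_{ij}^w\Gamma^wx_j-\kappa_i\Gamma(x_i-x_0)\Big),
\end{align}
with arbitrary real $\kappa_i$ and $\Gamma$. PT synchronization now means that $x_0,\dots,x_N$ have a common finite limit at $T$, for all initial states of the nodes and the target. Put $\hat A=A-\mathrm{diag}(\kappa_1,\dots,\kappa_N)\otimes\Gamma$.

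\begin{theorem}\label{pinning}
Theorem \ref{main} and Theorem \ref{design}(i) hold for the MWDCN (\ref{pin}), with
\begin{align*}
\alpha=-\max\mathrm{Re}\,\lambda(\hat A),\qquad\beta=\max\{0,\beta(\hat A)\},\qquad E=\max_i|x_i-x_0|.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Regard the target as a node that receives nothing. The control is then one more layer, with ICM $\Gamma$ and a zero-row-sum OCM. So (\ref{pin}) is a network of the form (\ref{net}) with $N+1$ nodes, and its coupling acts on the differences $x_i-x_0$ by $\hat A$. Its amplification rate is at most $\max\{0,\beta(\hat A)\}$ by (\ref{tri}). This rate is nonnegative, and restricting node norms to the invariant subspace $x_0=0$ shows that it is at least $\beta(\hat A)$.
\end{IEEEproof}

\begin{remark}
Pin the hub of $\mathcal N_7$ to $x_0\equiv0$ with $\Gamma=I$. The definiteness condition of \cite[Theorem 3]{XL} holds by \cite{CLL}, and the control vanishes along the solution in Theorem \ref{quad}(i). So that solution also contradicts \cite[Theorems 3 and 4]{XL}.
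\end{remark}

\begin{remark}
Strong coupling does work on bounded sets of initial states. Let $\alpha>0$, $f\in\F_\omega$ and $R\ge1$. By Lemmas \ref{bounded} and \ref{trap}, for any regulator, $\eta\ge\C(0)\omega(K_1R)/c_1$ synchronizes all solutions with $|x(0)|\le R$.
\end{remark}

\begin{remark}
In Theorem \ref{main}(i), the coupling input $\eta Ax/\C$ is $O(e^{-a\eta\tau}/\C)$ and hence integrable. For $\C=(T-t)^\ell$ it tends to zero if $\ell>1$, or if $\ell=1$ and $\eta\alpha>1$. For the logarithmic regulator, and for that of Theorem \ref{design}(i), it can be unbounded.

This cost cannot always be avoided. Suppose that $\C$ and $\eta$ give bounded inputs on $\mathcal N_7$ for $f=0$. The slowest nonzero mode then forces $1/\C\le Ke^{\alpha\eta\tau}$. So (\ref{phi}) holds for $\varphi(v)=v^{p+1}$ with even $p\ge2\alpha$, and a polynomial QUAD system has a diverging solution.
\end{remark}

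\section{Numerical Examples}\label{ex}
The examples below are evaluated exactly, without simulation.

\emph{Example 1.} In the three-node example of \cite{XL}, $f$ is globally Lipschitz and $\C(t)=(3-t)^2$. The bounds reported there are $\eta>2.7222$ without control and $\eta>27.5386$ with pinning, but the simulations converge at $\eta=0.35$. Theorems \ref{main} and \ref{pinning} explain this. Since $\alpha>0$ and $\rho=\infty$, every $\eta>0$ works, and the input tends to zero.

\emph{Example 2.} Let $N=2$, $n=3$, and
\begin{align*}
M^1=\begin{pmatrix}-7&7\\1&-1\end{pmatrix},\quad M^2=\begin{pmatrix}-1&1\\7&-7\end{pmatrix},\quad\Gamma^1=\mathrm{diag}(1,0,0),\quad\Gamma^2=\mathrm{diag}(0,1,1).
\end{align*}
Then $A_\perp=-8I$, so $\alpha=8$. The symmetric parts of $M^1$ and $M^2$ have eigenvalues $1$ and $-9$, so $\beta\le1$. For $y_1=(1,2,0)^T$ and $y_2=(2,1,0)^T$ we find $y_i^T(Ay)_i=5=|y_i|^2$. Thus $|(e^{sA}y)_i|=(1+s+o(s))|y_i|$ for both nodes, and $\beta=1$.

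Take $\omega(r)=1+r$. This class contains the Lorenz system, whose quadratic terms cancel in $y^Tf(y)$. For $\C=T-t$ we have $\rho=1$. The whole class therefore synchronizes for $\eta<1$, with vanishing input when $1/8<\eta<1$, and some member fails for each $\eta>1$. For $\C=(T-t)^2$, some member fails for each $\eta>0$. For the logarithmic regulator, the whole class synchronizes for every $\eta>0$.

In this network $|x|+|x_1-x_2|$ is a distance norm of rate $0$, because $|Ax|=\sqrt{50}\,|x_1-x_2|$ and $\sqrt{50}<8$. QUAD nodes therefore always synchronize. So Theorem \ref{main}(iii) is a statement about the full class $\F_\omega$, and it does not extend to the QUAD members on every network.

\section{Conclusion}\label{con}
PT synchronization of an MWDCN over a growth class of nodes holds when $\alpha>0$ and $\eta\beta<\rho$, with or without pinning control. The first condition is necessary. The second cannot be improved beyond $\eta\beta\le\rho$ when $n\ge3$ and the regulator has a bounded continuous derivative. Divergence of the gain integral alone is not enough, even for QUAD nodes. However, every node dynamics with one-sided linear growth admits a regulator that works for all networks with $\alpha>0$ and all coupling strengths. We have not settled the general boundary case $\eta\beta=\rho$, the exact threshold for $n\le2$, or the exact threshold of an individual network within the QUAD subclass.

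\end{document}
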